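# How nearly normal can a super-consistent splicing point estimator be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods estimate the splicing point of a cost distribution, a jump in its density, faster than the parametric rate and with a normal limit. This paper determines how accurate such a normal approximation can be for any estimator. The density is assumed to be $\beta$-Hölder, $\beta\ge1$, on each side of the jump, with left limit at least $a$ and right limit at most $c$, where $0<c<a$. At error scale $r/n$, with $r\to\infty$ and $r=o(\sqrt n)$, the smallest worst-case Kolmogorov distance to normality is
$$\exp\{-(\kappa^2/2+o(1))r^2\}+n^{-\beta}r^{-(\beta+3)/2},$$
up to a power of $\ln n$ in the second term. Here $\kappa$ is the smaller of $a-c$ and four times the Chernoff information between Poisson processes of rates $a$ and $c$. In particular, the classical accuracy $n^{-1/2}$ becomes attainable at the sharp scale $\sqrt{\ln n}/(\kappa n)$. The attaining estimators use the constants that define the class.

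## 1. Introduction

Distributions of incomes and insurance losses are often described by one model below a threshold $t_0$ and another above it. Funke and Hirukawa (2025), FH hereinafter, estimate this splicing point by maximising the absolute difference of two shifted gamma kernel density estimates. They emphasise two properties. The estimator is super-consistent, with an error of order $n^{-1+\epsilon}$ under suitable tuning. It is also asymptotically normal, which makes inference simple.

The first property leaves little room for improvement. The optimal rate for a density jump is $n$, and the limit experiment is a Poisson process whose intensity changes at one point (Chernoff and Rubin 1956; Ibragimov and Has'minskii 1981, Chapter V). The usual estimators with rate $n$ have non-normal limits, however, and FH give up some speed to obtain normality. This paper asks how much normality a given loss of speed can buy.

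The answer, over a class of piecewise Hölder densities, covers every rate strictly between $\sqrt n$ and $n$. Close to rate $n$, the best error of normal approximation decays exponentially, and its exact exponent is found. At slower rates the unknown shape of the density takes over, and the error is polynomial. The exponent $(\beta+3)/2$ in this second regime arises because the best estimator must use triples of observations that are much closer together than the typical spacing $1/n$.

Earlier work falls into two groups. The first proves normal limits for particular smoothed estimators. It includes Chu and Cheng (1996), Couallier (1999) and FH for densities, and Seo and Linton (2007) and Mukherjee et al. (2021) for threshold regression. Mukherjee et al. come arbitrarily close to rate $n$. They observe in simulations that the normal approximation deteriorates as the rate improves, and they leave a quantitative bound for their estimator open.

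The second group compares statistical experiments. Janssen and Ostrovski (2013) prove convolution theorems in non-Gaussian limit experiments, including endpoint models. The closest work is Lou, Bresler and Pananjady (2024). They transform one observation from a Laplace, Erlang or uniform location model into a nearly Gaussian one, with an error exponentially small in the variance. Two of their devices are used below: inverting exponential noise by a differential operator, and sampling from the positive part of a signed kernel. To my knowledge, neither the exact exponent for an interior jump nor the polynomial regime caused by an unknown density has been obtained before.

Several other tools are borrowed. Coins whose success probability is a function of unknown parameters come from the Bernoulli factory literature (Keane and O'Brien 1994; Nacu and Peres 2005). Error reduction by a majority of three goes back to von Neumann (1956), and bias removal by U-statistics is developed by Robins et al. (2008). Sub-Gaussian estimators are built by intersecting confidence intervals in Devroye et al. (2016).

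Section 2 describes the problem and the estimator. Section 3 states the results, Section 4 evaluates $\kappa$ in the designs of FH, and Section 5 concludes. All proofs are in the Appendix.

Throughout, $\Phi$ is the standard normal cdf, $\phi_r$ is the $N(0,r^2)$ density, and $d_{TV}$ is total variation distance. The Hölder norm $\|\cdot\|_\beta$ on an interval is the maximum of the sup-norms of the derivatives of order below $\beta$ and the Hölder seminorm of the highest one. The letter $C$ denotes a positive constant that may change from line to line. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly over the densities considered. Finally, $\ell:=\lceil(\ln n)^2\rceil$.

## 2. The problem and the estimator: an informal overview

### 2.1. Measuring the distance to normality

For a possibly randomised estimator $T$, a class $\mathcal F$ of densities and a scale $s>0$, let
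$$\mathcal E_n(T,s):=\sup_{f\in\mathcal F}\ \inf_{0<\sigma\le s}\ \sup_{z}\big|P_f(T-t_0\le\sigma z)-\Phi(z)\big|,\qquad \mathcal E_n(s):=\inf_T\mathcal E_n(T,s).$$
The standard deviation $\sigma$ of the approximating law may depend on $f$ in any way, provided it is at most $s$. This accommodates the limit theorem of FH, whose variance depends on $f$. Any bias correction is regarded as part of $T$. Put $r:=ns$, the factor lost relative to the optimal rate.

### 2.2. Construction of the estimator

(1) A pilot estimate places $t_0$ in a window whose length is of order $\ell/n$.

(2) Observations in the window are randomly deleted and artificial ones are added. After rescaling by $n$, the result is almost a Poisson process with two *known* rates and an unknown change point.

(3) If $r<\ell^8$, a preliminary estimate is perturbed by noise whose law depends on the gaps around it. That law solves a linear equation which makes the total error almost exactly normal.

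(4) If $r\ge\ell^8$, the indicator of lying to the left of $t_0$ is estimated by a majority vote of three very local counts. This cancels the remaining effect of the unknown density to first order. The estimate is then drawn from a normal density corrected by these votes.

## 3. Large-sample properties

### 3.1. Regularity conditions

Fix nondegenerate compact intervals $I_0,I_1\subset(0,\infty)$ with $I_0$ in the interior of $I_1$. Fix also constants $\beta\ge1$ and $0<c<a<M$ with $a|I_1|<1$.

**Assumption 3.1.** The observations $X_1,\dots,X_n$ are i.i.d. with density $f\in\mathcal F$. The class $\mathcal F$ consists of the densities on $\mathbb R_+$ such that, for some $t_0\in I_0$,
$$f(x)=f_L(x)\mathbf 1\{x<t_0\}+f_R(x)\mathbf 1\{x\ge t_0\},\qquad x\in I_1,$$
where $\|f_L\|_\beta,\|f_R\|_\beta\le M$ on $I_1$, $f_L(t_0)\ge a$ and $f_R(t_0)\le c$.

**Assumption 3.2.** The scale $s=s_n$ satisfies $r=ns\to\infty$ and $r^2/n\to0$.

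The local model of FH is the case where $f_L-f_R$ is constant, and their smoothness condition corresponds to $\beta=4$. The lower bounds below use only densities with $f_L-f_R$ constant, so all results also hold for that subclass. Assumption 3.2 says that the rate is faster than $\sqrt n$ and slower than $n$.

Write $d:=a-c$, $\rho:=a/c$, $L:=\ln\rho$ and $D(\mu,\lambda):=\mu\ln(\mu/\lambda)-\mu+\lambda$. Define
$$\mathcal C:=D(d/L,a)=D(d/L,c),\qquad \kappa=\kappa(a,c):=\min\{4\mathcal C,\,d\}.$$
The number $\mathcal C$ is the Chernoff information, per unit length, between Poisson processes of rates $a$ and $c$.

### 3.2. Lower bounds

**Theorem 3.1.** *Under Assumptions 3.1–3.2, for all large $n$,*

*(i) $\mathcal E_n(s)\ge\exp\{-(\kappa^2/2+o(1))r^2\}$;*

*(ii) $\mathcal E_n(s)\ge C^{-1}n^{-\beta}r^{-(\beta+3)/2}$.*

**Remark 3.1.** Part (i) combines two obstructions. Normal tails would separate two distant splicing points better than any test can, and this gives $4\mathcal C$. Also, moving $t_0$ to the right by $u$ cannot reduce the probability of an event by more than about the factor $e^{-ndu}$, and this gives $d$. Part (ii) shows that any estimator must react to a smooth bump of width $1/(n\sqrt r)$ at the splicing point.

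### 3.3. Attainment

The upper bound rests on three propositions. The first removes the unknown density. For $\delta\in(0,1/4)$, put $c_\delta:=(1-3\delta)c$ and $a_\delta:=(1-3\delta)\{c+(1-\delta)d\}$.

**Proposition 3.1.** *Under Assumption 3.1, the sample can be randomly transformed into a number $\hat t$ and a point configuration $N$ on $\mathbb R$. Their joint law is at negligible total variation distance from a law with the following properties.*

*(i) The number $\theta:=n(t_0-\hat t)$ lies in $[-2\ell,2\ell]$.*

*(ii) Given $\hat t$, $N$ is a Poisson process with intensity*
$$\{a_\delta+e_L(x)\}\mathbf 1\{x<\theta\}+\{c_\delta+e_R(x)\}\mathbf 1\{x\ge\theta\}.$$

*(iii) The functions $e_L,e_R$ vanish outside $W:=[-4\ell,4\ell]$, and their Hölder norms on $W$ are at most $\varepsilon_n:=C\ell^{5\beta}n^{-\beta}$.*

**Proposition 3.2.** *Let $N$ be a Poisson process as in Proposition 3.1, and let $\ell^8\le r\le\sqrt n$. There is a randomised function $T'$ of $N$ such that, for large $n$, uniformly in $\theta,e_L,e_R$,*
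$$d_{TV}\{T',N(\theta,r^2)\}\le\ell^Cn^{-\beta}r^{-(\beta+3)/2}.$$

**Proposition 3.3.** *Let $N$ be a Poisson process with known rates $a$ on $(-\infty,\theta)$ and $c$ on $(\theta,\infty)$, where $a>c>0$. Fix $0<\eta<\kappa(a,c)$. For all large $r$ there is a randomised function $T'$ of $N$ such that*
$$\sup_{\theta\in\mathbb R}d_{TV}\{T',N(\theta,r^2)\}\le Cr^6e^{-\eta^2r^2/2}.$$

**Theorem 3.2.** *Under Assumptions 3.1–3.2, there are randomised estimators $T$ such that, for all large $n$,*
$$\sup_{f\in\mathcal F}d_{TV}\{T-t_0,N(0,s^2)\}\le\exp\{-(\kappa^2/2-o(1))r^2\}+(\ln n)^Cn^{-\beta}r^{-(\beta+3)/2}.$$
*In Kolmogorov distance, the same bound is attained by non-randomised estimators. Consequently,*
$$-\ln\mathcal E_n(s)\sim\min\Big\{\frac{\kappa^2r^2}{2},\ \beta\ln n+\frac{\beta+3}{2}\ln r\Big\}.$$

The two theorems give the smallest scale compatible with a prescribed accuracy $n^{-\gamma}$.

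**Corollary 3.1.** *Let Assumption 3.1 hold.*

*(i) If $0<\gamma<\beta$ and $s=A\sqrt{\ln n}/n$ with $A>0$ fixed, then $n^\gamma\mathcal E_n(s)\to0$ for $A>\sqrt{2\gamma}/\kappa$, and $n^\gamma\mathcal E_n(s)\to\infty$ for $A<\sqrt{2\gamma}/\kappa$.*

*(ii) If $\beta<\gamma<(5\beta+3)/4$, the smallest scale with $\mathcal E_n(s)\le n^{-\gamma}$ is $n^{-1+2(\gamma-\beta)/(\beta+3)}$, up to a power of $\ln n$.*

*(iii) If $\gamma\ge(5\beta+3)/4$, then $n^\gamma\mathcal E_n(s)\to\infty$ whenever $s=o(n^{-1/2})$.*

**Remark 3.2.** With smoothing parameter $b$, the approximating variance in FH is $V_0b^{1/2}/n$, and $V_0$ is bounded over $\mathcal F$. Thus $r^2\asymp nb^{1/2}$, and Assumption 3.2 becomes $b\to0$, $nb^{1/2}\to\infty$. Theorem 3.1 therefore applies to their estimator, with any shift parameter and any bias correction. For $\beta=4$ and their choice $b\asymp n^{-2/3}$, the best accuracy that any estimator can have at the same scale is $n^{-31/6}$, up to logarithms.

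**Remark 3.3.** Theorem 3.2 improves the scale $n^{-1+\epsilon}$ of FH to any scale of larger order than $1/n$, while retaining a normal limit. It does not require the one-sided derivatives to agree at $t_0$. The standard deviation $s$ is known, so the interval $T\pm zs$ needs no variance estimate.

## 4. Numerical illustration

Table 1 evaluates $\kappa$ with $a$ and $c$ equal to the one-sided limits in the Monte Carlo designs of FH. Both branches of $\kappa$ occur. Numerically, the switch between them is at $\rho\approx8.3$.

**Table 1.** The constant $\kappa$.

| Design | $a$ | $c$ | $\rho$ | $4\mathcal C$ | $d$ | $\kappa$ |
|---|---|---|---|---|---|---|
| Model 1-A | 0.1728 | 0.0228 | 7.58 | 0.144 | 0.150 | 0.144 |
| Model 1-B | 0.1279 | 0.0279 | 4.58 | 0.074 | 0.100 | 0.074 |
| Model 2 | 0.1063 | 0.0115 | 9.24 | 0.099 | 0.095 | 0.095 |

## 5. Conclusion

Over piecewise Hölder densities, the trade-off between speed and normality is determined at every rate between $\sqrt n$ and $n$. The exponential term has an exact exponent, and the polynomial term is sharp up to logarithms. The attaining estimators use $a$, $c$, $\beta$ and $M$, and they are theoretical constructions for which no finite-sample claim is made. The lower bounds do not cover statistics divided by a random standard error. The exact accuracy of the FH estimator itself is not determined here.

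## Appendix

### A.1. Additional notation and a useful formula

Let $K$ be a bounded function supported on $[1,2]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\lceil\beta\rceil$. Put $K_h(u):=K(u/h)/h$. For a Poisson process $N$ with intensity $\lambda$, the Mecke formula (Last and Penrose 2017, Theorem 4.1) reads
$$E\sum_{x\in N}F(x,N)=\int E\,F(x,N+\delta_x)\,\lambda(x)\,dx,\qquad F\ge0 .$$

### A.2. Proof of Theorem 3.1

Choose $a'\in(a,M)$ with $a'|I_1|<1$, and $c'\in(0,c)$. Let $d'$ and $\mathcal C'$ be the corresponding constants. Measure locations from an interior point of $I_0$. Let $f_0$ be a density that, on $I_1$, equals $a'$ to the left of $0$ and $c'$ to the right. For $v\ge0$ put
$$f_v:=\frac{f_0+v}{1+\int v},\qquad v_\theta:=d'\mathbf 1_{[0,\theta)}.$$
For small $\theta\ge0$, $f_{v_\theta}$ belongs to $\mathcal F$ and has splicing point $\theta$. Write $P_\theta$ for the law of a sample from it.

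Fix $T$ and $\varepsilon>\mathcal E_n(T,s)$. Each $f\in\mathcal F$ then has a scale $\sigma(f)\le s$ at which the Kolmogorov distance is below $\varepsilon$.

**Proof of (i).** Let $u:=xrs$ for a constant $x>0$. Then $u\to0$ and $nu=xr^2$.

*First obstruction.* Both $P_0(T>u/2)$ and $P_u(T\le u/2)$ are at most $\Phi(-xr/2)+\varepsilon$. Let $Q$ be the law of a sample from $f_v$ with $v=(\mu-c')\mathbf 1_{[0,u)}$ and $\mu=d'/\ln(a'/c')$.

For one observation, the log-likelihood ratio of $Q$ against either $P_0$ or $P_u$ has $Q$-mean $\{\mathcal C'+O(u)\}u$ and variance $O(u)$. By Chebyshev's inequality, an event of $Q$-probability at least $1/2$ has probability at least $e^{-(\mathcal C'+o(1))nu}$ under both laws. One of the events $\{T>u/2\}$ and $\{T\le u/2\}$ qualifies. Hence
$$\varepsilon\ge e^{-(\mathcal C'x+o(1))r^2}-\Phi(-xr/2).$$
For $x>8\mathcal C'$ the last term is of smaller exponential order. Letting $x\downarrow8\mathcal C'$ gives the exponent $(4\mathcal C')^2/2$.

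*Second obstruction.* Fix an integer $m$ so large that $x':=x-d'/m$ is positive and $(d'+x')^2/2>d'^2/2+d'x$. Let $\sigma_j$ be the scale attached to $P_{ju}$. Since $0<\sigma_j\le s$, some $j<m$ satisfies $\sigma_{j+1}\le\sigma_j+s/m$.

For the event $A:=\{T\le ju-d'r\sigma_j\}$ we have $P_{ju}(A)\ge\Phi(-d'r)-\varepsilon$. Since $(d'\sigma_j+xs)/\sigma_{j+1}\ge d'+x'$, we also have $P_{(j+1)u}(A)\le\Phi\{-(d'+x')r\}+\varepsilon$. Moreover, $f_{v_{(j+1)u}}\ge e^{-d'u}f_{v_{ju}}$ pointwise. Therefore
$$2\varepsilon\ge e^{-d'xr^2}\Phi(-d'r)-\Phi\{-(d'+x')r\}=e^{-(d'^2/2+d'x+o(1))r^2}.$$
Let $x\downarrow0$. Finally, let $(a',c')\to(a,c)$ in both bounds.

**Proof of (ii).** We may assume $\varepsilon\le0.04$. Put $\Psi_t(v):=P_{f_v}(T\le t)$. This is a multilinear integral in $f_0+v$, divided by $(1+\int v)^n$. For $v,w\ge0$ and $\lambda\ge0$, Leibniz's rule gives
$$|\partial_\lambda^k\Psi_t(v+\lambda w)|\le(6n\|w\|_1)^k,\qquad k\le3. \tag{A1}$$
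Let $\Lambda_{\theta,t}(w)$ be the first derivative at $v=v_\theta$, $\lambda=0$. It is linear in $w$.

Apply the trapezoidal rule along the segment from $v_\theta$ to $v_{\theta+u}$:
$$\Psi_t(v_{\theta+u})-\Psi_t(v_\theta)=\frac{d'}2\big\{\Lambda_{\theta,t}+\Lambda_{\theta+u,t}\big\}(\mathbf 1_{[\theta,\theta+u)})+O(n^3u^3).$$
Take $t\ge2s$ with $t\to0$, take $u\le s$, and integrate over $\theta\in[t-s,t+s]$.

The left side telescopes. We have $\Psi_t(v_\theta)\le\Phi(-1)+\varepsilon$ for $\theta\ge t+s$, and $\Psi_t(v_\theta)\ge1/2-\varepsilon$ for $\theta\le t$. So its integral is at most $-u/4$. On the right, replace $\theta+u$ by $\theta$ in the second term. Restoring the range of integration costs $O(nu^2)$, by (A1). Thus
$$\frac{d'}2\int_{t-s}^{t+s}\Lambda_{\theta,t}(\mathbf 1_{[\theta-u,\theta+u)})\,d\theta\le-\frac u4+C(nu^2+sn^3u^3).$$

Set $h:=h_0/(n\sqrt r)$ with a small constant $h_0$. The right side is then at most $-u/8$ for $u\in[h,2h]$. Average over $u/h$ with a fixed smooth density supported in $(1,2)$. The indicators average to $w_\theta(y)=w\{(y-\theta)/h\}$, where $w\ge0$ is a fixed smooth bump. We obtain
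$$\int_{t-s}^{t+s}\Lambda_{\theta,t}(w_\theta)\,d\theta\le-\frac h{4d'}.$$

Now integrate over $t\in[2s,2s+H]$, where $H:=H_0ns^2\to0$, and exchange the integrals. For $\theta\in[3s,s+H]$, the variable $t$ runs over all of $[\theta-s,\theta+s]$. The remaining region has area $4s^2$ and contributes $O(s^2nh)$. If the constant $H_0$ is large, some $\theta\in[3s,s+H]$ therefore satisfies
$$\int_{\theta-s}^{\theta+s}\Lambda_{\theta,t}(w_\theta)\,dt\le-\frac h{8d'}.$$

For this $\theta$, define
$$G(\lambda):=\frac1{2s}\int_{\theta-s}^{\theta+s}\Psi_t(v_\theta+\lambda w_\theta)\,dt.$$
Let $\lambda_1$ be a small constant multiple of $h^\beta$. The densities for $\lambda=0$ and $\lambda=\lambda_1$ both belong to $\mathcal F$ and have splicing point $\theta$. Since $\Phi(z/\sigma)+\Phi(-z/\sigma)=1$ for every $\sigma$, both $G(0)$ and $G(\lambda_1)$ are within $\varepsilon$ of $1/2$. By (A1),
$$2\varepsilon\ge\frac{\lambda_1h}{16d's}-C\lambda_1^2n^2h^2.$$
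The ratio of the second term to the first is $O(h^\beta\sqrt r)=o(1)$. Hence $\varepsilon\ge h^{\beta+1}/(Cs)$, which is the claim. ∎

### A.3. Proof of Proposition 3.1

*Step 1: splitting.* Keep a Poisson number of observations with mean $(1-\delta)n$. This number exceeds $n$ with negligible probability. Split them at random into independent Poisson processes:

- a main process with intensity $(1-3\delta)nf$;
- a pilot process with intensity $\delta nf$;
- $\ell^4$ auxiliary processes, each with intensity $\delta nf/\ell^4$.

*Step 2: the pilot.* Divide the line into bins of length $\ell/n$. Score each bin that meets $I_0$ by the pilot count in its left neighbour minus that in its right neighbour. Let $\hat t$ be the centre of a bin with the highest score.

The bin containing $t_0$ has mean score at least $\delta\ell\{d-o(1)\}$. If $t_0$ lies in neither a bin nor its neighbours, the mean score is $o(\ell)$. Outside an event of probability $O(ne^{-\ell/C})$, all these counts are within $\delta\ell d/5$ of their means. This proves (i). From now on, condition on such a $\hat t$, and call $\{y:|y-\hat t|\le4\ell/n\}$ the window.

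*Step 3: coins.* Let $\omega:=\ell^5/n$. For $y$ in the window, an auxiliary process $\Pi$ yields
$$\hat f_L(y):=\frac1{\delta\ell}\sum_{X\in\Pi}K\Big(\frac{y-X}\omega\Big),\qquad \hat f_R(y):=\frac1{\delta\ell}\sum_{X\in\Pi}K\Big(\frac{X-y}\omega\Big).$$
Each sum uses only one side of $t_0$. The means are $\bar f_L(y)=\int K(u)f_L(y-\omega u)\,du$ and $\bar f_R(y)=\int K(u)f_R(y+\omega u)\,du$, and they have bounded Hölder norms. The variances are $O(1/\ell)$. By Bernstein's inequality, a deviation of any fixed size has negligible probability. Put
$$p(y):=\frac{(1-\delta)d}{\bar f_L(y)-\bar f_R(y)},\qquad q(y):=\frac12-\frac{p(y)\bar f_R(y)}{2c}.$$
On the window, $d-o(1)\le\bar f_L-\bar f_R\le2M+o(1)$ and $-o(1)\le\bar f_R\le c+o(1)$. So $p$ and $q$ lie in a fixed compact subinterval of $(0,1)$.

From $\ell+1$ auxiliary processes, form
$$\hat p:=\frac{(1-\delta)d}{3M}\sum_{i=0}^{\ell}\prod_{j=1}^i\Big(1-\frac{\hat f_L^{(j)}-\hat f_R^{(j)}}{3M}\Big),\qquad \hat q:=\frac12-\frac{\hat p\,\hat f_R^{(\ell+1)}}{2c}.$$
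By independence and the geometric series, their means differ negligibly from $p$ and $q$. Their second moments are bounded. They lie in $[0,1]$ when all the estimates involved are close to their means, which fails with negligible probability. By the Cauchy–Schwarz inequality, clipping them to $[0,1]$ changes their means negligibly. We can thus toss coins with success probabilities $p(y)$ and $q(y)$, up to a negligible error.

*Step 4: thinning.* In the window, keep each main point $y$ with a $p(y)$-coin. Generate also a Poisson process of rate $2c(1-3\delta)n$ there, and keep each of its points with a $q(y)$-coin. Use fresh auxiliary processes for every coin. There are enough of them unless more than $\ell^2$ coins are needed, which has negligible probability.

With exact coins, the retained points form a Poisson process of intensity
$$(1-3\delta)n\{pf+2cq\}=(1-3\delta)n\{c+p(f-\bar f_R)\}.$$
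Rescale by $x=n(y-\hat t)$. Add independent Poisson points of rate $a_\delta$ to the left of $W$ and of rate $c_\delta$ to its right. This gives (ii), with
$$e_L=(1-3\delta)\,p\,(f_L-\bar f_L),\qquad e_R=(1-3\delta)\,p\,(f_R-\bar f_R),$$
both evaluated at $\hat t+x/n$.

For $j<\beta$, the $j$th derivatives of $f_L-\bar f_L$ and $f_R-\bar f_R$ are $O(\omega^{\beta-j})$, and the top Hölder seminorms are bounded. After rescaling, these bounds become $O(n^{-j}\omega^{\beta-j})$ and $O(n^{-\beta})$. All are $O(\omega^\beta)$, which proves (iii). ∎

### A.4. Proof of Proposition 3.2

In this proof, write $c$ and $d$ for $c_\delta$ and $a_\delta-c_\delta$. Let $h:=\ell^4/\sqrt r\le1$ and $Y(dx):=\{N(dx)-c\,dx\}/d$. The mean density of $Y$ is $y(x)=\mathbf 1\{x<\theta\}+e(x)/d$, where $e=e_L$ to the left of $\theta$ and $e=e_R$ to the right. Put
$$Y^-(x):=\int K_h(x-x')\,Y(dx'),\qquad Y^+(x):=\int K_h(x'-x)\,Y(dx').$$
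On $[-3\ell,3\ell]$ define the random signed measure
$$Z(dx):=Y^-Y^+\,dx+(Y^-+Y^+-2Y^-Y^+)\,Y(dx).$$
Its total variation satisfies $|Z|\le Ch^{-2}\{\ell+N(W)\}^3$.

*Step 1: the mean of $Z$.* Let $\operatorname{Maj}(y_1,y_2,y_3):=y_1y_2+y_1y_3+y_2y_3-2y_1y_2y_3$. The variables $Y^\pm(x)$ use disjoint intervals that exclude $x$. By independence and the Mecke formula, $Z$ has mean density
$$\iint K_h(u)K_h(v)\operatorname{Maj}\{y(x-u),y(x),y(x+v)\}\,du\,dv.$$
When $e=0$, the argument of Maj is one of $(1,1,1)$, $(1,1,0)$, $(1,0,0)$ and $(0,0,0)$. At these points Maj equals its middle coordinate. Its gradient is zero at the first and the last, $(1,1,0)$ at the second, and $(0,1,1)$ at the third.

Let $\|\chi\|_\beta\le1$ on $[-3\ell,3\ell]$. Up to $O(\ell\varepsilon_n^2)$, the difference $E\int\chi\,dZ-\int_{-3\ell}^\theta\chi$ is therefore the integral against $K_h(u)K_h(v)/d$ of
$$\int_{\theta-v}^{\theta}\chi(x)\{e_L(x-u)+e_L(x)\}\,dx+\int_\theta^{\theta+u}\chi(x)\{e_R(x)+e_R(x+v)\}\,dx.$$
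By Taylor expansion about $\theta$, this expression is a polynomial in $(u,v)$ of degree at most $\lceil\beta\rceil$ with no constant term, plus $O(\varepsilon_nh^{\beta+1})$. The kernel annihilates the polynomial. Hence
$$\Big|E\int\chi\,dZ-\int_{-3\ell}^\theta\chi\Big|\le C(\varepsilon_nh^{\beta+1}+\ell\varepsilon_n^2). \tag{A2}$$

*Step 2: the estimator.* Define
$$k(z):=\phi_r(z+3\ell)-\int\phi_r'(z-x)\,Z(dx).$$
It integrates to one. Replacing $Z(dx)$ by $\mathbf 1\{x<\theta\}\,dx$ would give exactly $\phi_r(z-\theta)$. The Hölder norm of $x\mapsto\phi_r'(z-x)$ on $[-3\ell,3\ell]$ has integral $O(1/r)$ in $z$. So (A2) yields
$$\int|Ek(z)-\phi_r(z-\theta)|\,dz\le C(\varepsilon_nh^{\beta+1}+\ell\varepsilon_n^2)/r\le\ell^Cn^{-\beta}r^{-(\beta+3)/2},$$
where the last step uses $r^{(\beta+1)/2}\le n^\beta$.

For $|z|\le r\ell$ and $|x|\le3\ell$, we have $|\phi_r'(z-x)|\le C(\ell/r)\phi_r(z+3\ell)$. If $N(W)\le\ell^2$, then $(\ell/r)|Z|\le C/\ell$, so $k(z)\ge0$ for these $z$. The contributions to $E\int k_-$ from $|z|>r\ell$ and from $N(W)>\ell^2$ are negligible, because $h^{-2}\le\sqrt n$.

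Draw $T'$ from the density $k_+/\int k_+$. Its $L^1$ distance from $k$ is $2\int k_-$, and the result follows. ∎

### A.5. Proof of Proposition 3.3

Two lemmata are needed.

**Lemma A.1.** *For $\mu>0$, let $A:=D(\mu,a)^{1/2}$ and $B:=D(\mu,c)^{1/2}$. Then*
$$F(\mu):=2\max(A,B)(A+B)\ge\kappa.$$
*Moreover, $\kappa\le2D(c,a)$ and $\kappa\le D(a,c)$.*

*Proof.* Both $A$ and $B$ increase as $\mu$ moves away from $[c,a]$, so let $\mu\in[c,a]$. We have $F\ge2(A^2+B^2)$. The convex function $A^2+B^2$ has minimum $(\sqrt a-\sqrt c)^2$, attained at $\sqrt{ac}\le\mu_*:=d/L$. Hence $F\ge4\mathcal C$ if $\mu\ge\mu_*$, and $F\ge d$ if $\rho\ge9$.

Put $G(w):=2\int_0^1(1-t)e^{tw}\,dt$ and $w:=\ln(c/\mu)\le0$. Differentiation gives
$$A'=-\{2\mu G(w+L)\}^{-1/2},\qquad B'=\{2\mu G(w)\}^{-1/2}.$$
The function $G$ is increasing and log-convex, with $G(0)=1$ and $G(\ln9)<2.5$. For $\rho<9$ it follows that $G(w+L)/G(w)\le G(L)<4$, so $B'<2|A'|$. On $[c,\mu_*]$, the function $F=2A(A+B)$ is then decreasing, and so it is at least $F(\mu_*)=4\mathcal C$.

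Taking $\mu=c$ gives $\kappa\le2D(c,a)$. For every $\rho$ we have $B'>|A'|$, so $A+B$ is increasing. Comparing $\mu=a$ with $\mu=\mu_*$ gives $D(a,c)\ge4\mathcal C$. ∎

The *gap model at $\tau$* is a configuration with a point at $\tau$, independent $\mathrm{Exp}(a)$ gaps to its left, and independent $\mathrm{Exp}(c)$ gaps to its right. For any point $U$ of the configuration, $S_k^-$ and $S_k^+$ denote the distances from $U$ to its $k$th neighbours on the left and on the right.

**Lemma A.2.** *Fix $0<\eta<\kappa$. There are constants $\vartheta<1$ and $C_0$ with the following property. For large $r$, there are a statistic $T_0$ and a variable $\Xi\ge0$ such that, in the gap model, $P(\Xi>t)\le7r^6e^{-t}$ and*
$$|T_0-\tau|\le\varrho(\Xi):=\min\{C_0\Xi,\ \vartheta r\sqrt{2\Xi}\}\quad\text{on }\mathcal G:=\{\Xi\le\eta^2r^2/2\}.$$
*On $\mathcal G$, $T_0$ is translation equivariant.*

*Proof.* Give each point $U$ the cost
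$$\Xi(U):=6\ln r+\sup_{k\ge1}\Big[\max\big\{S_k^-D(k/S_k^-,a),\ S_k^+D(k/S_k^+,c)\big\}-2\ln k\Big],$$
and let $\Xi:=\Xi(\tau)$. At $U=\tau$, each term in the maximum is the Cramér rate of a gamma variable, so it exceeds $t$ with probability at most $2e^{-t}$. Summing over $k$ gives the tail bound.

Call $U$ admissible if $\Xi(U)\le\eta^2r^2/2$. Take two admissible points, $k$ gaps and a distance $v$ apart, with costs $\Xi_0\ge\Xi_1$. The ratio $\{D(\mu,a)+D(\mu,c)\}/\mu$ is bounded away from zero. Hence $k/C\le\eta^2r^2+4\ln k$, and so $k\le r^3$ for large $r$. Thus $vD(k/v,c)$ is at most the cost of the left point, and $vD(k/v,a)$ is at most that of the right point. By Lemma A.1,
$$\kappa v\le2\Xi_0+2\sqrt{\Xi_0\Xi_1}.$$
Choose $\delta>0$ with $\vartheta:=(1+\delta)\eta/\kappa<1$, and put $C_0:=\max\{4,1/(2\delta)\}/\kappa$. Using $\sqrt{2\Xi_0}\le\eta r$ and $2\sqrt{\Xi_0\Xi_1}\le2\delta\Xi_0+\Xi_1/(2\delta)$, we get
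$$v\le C_0\Xi_0,\qquad v\le\vartheta r\big(\sqrt{2\Xi_0}+\sqrt{2\Xi_1}\big),\qquad v\le\vartheta r\sqrt{2\Xi_0}+C_0\Xi_1.$$
Together these give $v\le\varrho(\Xi_0)+\varrho(\Xi_1)$. The intervals $U\pm\varrho\{\Xi(U)\}$, for admissible $U$, therefore meet pairwise and so have a common point. Let $T_0$ be the midpoint of their intersection, or $0$ if no point is admissible. ∎

#### A.5.1. Proof of Proposition 3.3

*Step 1: reduction to the gap model.* The process $N$ is the superposition of a rate-$c$ process on $\mathbb R$ and a rate-$d$ process on $(-\infty,\theta)$. Let $\tau$ be the last point of the latter. Then $\theta-\tau$ is $\mathrm{Exp}(d)$, and given $\tau$, $N$ follows the gap model at $\tau$. The function
$$\psi(t):=\phi_r(t)\{1+t/(dr^2)\}$$
satisfies $\int_0^\infty de^{-dv}\psi(t+v)\,dv=\phi_r(t)$. It is thus enough to bring the conditional law of $T'-\tau$ within $Cr^6e^{-\eta^2r^2/2}$ of $\psi(t)\,dt$.

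All rules below are translation equivariant, except possibly off $\mathcal G$, so take $\tau=0$. Put $R:=\eta r^2$ and $J:=[-R,R]$.

*Step 2: anchors.* Fix $\eta'\in(\eta,\kappa)$. Choose $\gamma_0$ with
$$\max\{\eta'/2,\ \eta'-cL^2\}<\gamma_0<D(c,a)=d-cL.$$
This is possible. Indeed $\eta'<\min\{2D(c,a),d\}$ by Lemma A.1, and $\min\{D(c,a),cL\}\le cL^2$. For $z\in J$ put
$$\gamma_z:=\max\{\gamma_0,\ (\eta'-z/r^2)/2\}<d,\qquad H_z(v):=\gamma_0v+(\gamma_z-\gamma_0)\min(v,z+R).$$
With $y_0:=2\gamma_0-\eta'>0$, we have $\gamma_z=\gamma_0$ for $z\ge-y_0r^2$.

Fix $g>0$ with $e^{(d+\eta)g}<\rho$. Large constants $k_0\in\mathbb N$ and $B$, not depending on $r$, will be chosen in Step 5. Define two events at a point $U$.

- $A^-$: the first $k_0$ gaps on the left are at most $g$, and $\rho^{-j}\exp\{(d+\eta')(S^-_{k_0+j}-S^-_{k_0})\}\le1$ for all $j\ge1$.
- $A_z^+$: $\rho^ke^{-dS_k^+}\le e^{-B-H_z(S_k^+)}$ for all $k\ge1$.

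We have $A_z^+\subset A_0^+$. Since $dv-H_z(v)$ is increasing, deleting points on the right preserves $A_z^+$.

Call $U$ an *anchor* if $A^-\cap A_0^+$ holds there. There is at most one anchor. If two anchors were $k$ gaps and a distance $v$ apart, the left one would give $\rho^ke^{-dv}<1$ and the right one $\rho^{-k}e^{dv}<1$.

Let $p_z:=P(A^-)P(A_z^+)$, evaluated at $U=0$. The random walks in $A^-$ and $A_0^+$ drift away from their barriers, because $\eta'<D(a,c)=aL-d$ and $\gamma_0<d-cL$. Hence $p_0>0$. The probability $\pi$ that an anchor exists is at least $p_0$, and neither number depends on $r$.

For $z=-yr^2\in J$ with $y>y_0$, we claim that
$$\phi_r(z)/p_z\le C\phi_r(y_0r^2). \tag{A3}$$
Let $Q$ give the points on the right the intensity $c\{d-H_z'(v)\}/(d-\gamma_0)$. The time change $v\mapsto\{dv-H_z(v)\}/(d-\gamma_0)$ shows that $Q(A_z^+)=P(A_0^+)$. Also,
$$\ln E\Big(\frac{dQ}{dP}\Big)^2=(z+R)\frac{c(\gamma_z-\gamma_0)^2}{(d-\gamma_0)^2}\le\frac{(y-y_0)^2r^2}2\le\frac{(y^2-y_0^2)r^2}2.$$
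Here we used $z+R\le2(\eta'-\gamma_0)r^2\le2cL^2r^2$, $d-\gamma_0>cL$ and $\gamma_z-\gamma_0=(y-y_0)/2$. The Cauchy–Schwarz inequality gives $P(A_z^+)\ge Q(A_z^+)^2/E(dQ/dP)^2$, and (A3) follows.

*Step 3: the rule without an anchor.* Let $\chi(x):=\min\{1,(2-|x|)_+\}$. If there is no anchor, let $T'$ be $T_0$ plus independent noise with density proportional to $\phi_r(z)\chi(z/r^{3/2})$.

Let $q$ be the sub-density of $T'$ on the event that $\mathcal G$ holds and there is no anchor. By Lemma A.2, it is supported in $J$ and has mass $1-\pi-O(r^6e^{-\eta^2r^2/2})$.

On $\mathcal G$, for $|t-T_0|\le2r^{3/2}$,
$$\Big|\ln\frac{\phi_r(t-T_0)}{\phi_r(t)}\Big|\le\frac{2|T_0|}{\sqrt r}+\frac{T_0^2}{2r^2}.$$
This is $o(1)$ when $\Xi\le r^{1/4}$, and it is always at most $\vartheta\Xi$ for large $r$. Since $E[e^{\vartheta\Xi};\Xi>r^{1/4}]\to0$, we obtain, uniformly in $t$,
$$q(t)/\phi_r(t)=(1-\pi)\chi(t/r^{3/2})+o(1).$$

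Let $w:=\psi-q$ on $J$. This is the deficit that the anchor must supply. Because $\eta<d$, the ratio $w/\phi_r$ lies between two positive constants. Its oscillation over intervals of any fixed length tends to zero uniformly.

For functions $m$ on $J$, extended by zero, use the norm $\|m\|:=\sup_J|m|/w$. For a measure $\nu$ on $[0,\infty)$, put $[\nu]:=\int e^{\eta v}\nu(dv)$. When $v\ge0$ and $t,t-v\in J$, we have $\phi_r(t-v)\le e^{\eta v}\phi_r(t)$. So for fixed $\nu$ with $[\nu]<\infty$, dominated convergence gives
$$\|\nu*m\|\le\{[\nu]+o(1)\}\|m\|. \tag{A4}$$

*Step 4: the rule with an anchor.* Let $u$ be the uniform density on $[0,r]$. At the anchor $U$, define
$$k_m(z):=\frac{m(z)\mathbf 1_{A_z^+}}{p_z}+\Theta_m\,u(z),\qquad \Theta_m:=\int m(z')\Big(\frac1{p_0}-\frac{\mathbf 1_{A_{z'}^+}}{p_{z'}}\Big)dz'.$$
Its integral is the non-random number $\alpha:=\int m/p_0$. The integrand in $\Theta_m$ vanishes for $z'\ge-y_0r^2$, so (A3) gives $|\Theta_m|\le o(1)\|m\|$.

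Let $\mathcal Km(t):=E[k_m(t-U);\text{ an anchor exists}]$. Let $\mathcal K_1m$ be the part that comes from the first term of $k_m$.

To compute $\mathcal K_1m$, sum over the position of the anchor. Seen from the $k$th point to the right of $0$, the gap sequence has likelihood ratio $\rho^{-k}e^{dS_k^-}$ with respect to the sequence seen from $0$. Seen from the $k$th point to the left, the ratio is $\rho^ke^{-dS_k^+}$. Since the two sides are independent, $\mathcal K_1m=\Gamma*m+\mathcal K^+m$, where
$$\Gamma:=\sum_{k\ge0}E\big[\rho^{-k}e^{dS_k^-}\delta_{S_k^-}\mid A^-\big],\qquad 
\mathcal K^+m(t):=E\sum_{k\ge1}\rho^ke^{-dS_k^+}\,\frac{m(z)\mathbf 1_{A_z^+}}{P(A_z^+)}\bigg|_{z=t+S_k^+}.$$

Consider $\Gamma$ first. Let $\xi$ be the conditional law of an $\mathrm{Exp}(a)$ gap given that it is at most $g$, weighted by $\rho^{-1}e^{dv}$. By the choice of $g$, $[\xi]<1$. Splitting the sum at $k_0$ gives
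$$\Gamma=\sum_{k=0}^{k_0}\xi^{*k}+\xi^{*k_0}*\zeta.$$
The measure $\zeta$ does not depend on $k_0$. By the second condition in $A^-$, it has density at most $Ce^{-\eta'v}$, so $[\zeta]<\infty$.

Next consider $\mathcal K^+$. Use the inequality defining $A_z^+$, then the Mecke formula, then the fact that $A_z^+$ survives deletion of a point. This gives
$$|\mathcal K^+m(t)|\le ce^{-B}\int_0^\infty e^{-H_{t+v}(v)}|m(t+v)|\,dv.$$
If $t$ and $z=t+v$ both lie in $J$, then $H_z(v)=\gamma_zv$ and $\phi_r(z)/\phi_r(t)\le\exp\{v(\eta-z/r^2)/2\}$. Hence
$$e^{-H_z(v)}\phi_r(z)\le e^{-(\eta'-\eta)v/2}\phi_r(t). \tag{A5}$$
As in (A4), the operator norm of $\mathcal K^+$ on $J$ is at most $2ce^{-B}/(\eta'-\eta)+o(1)$.

The term $\Theta_mu$ contributes at most $o(1)\|m\|\,p_0\,\mathcal K_1u$ pointwise, and $\|u\|=O(1)$. So $\mathcal K-\mathcal K_1$ has operator norm $o(1)$.

We also need the mass outside $J$. On the right, use $\Gamma((R-z,\infty))\le[\Gamma]e^{-\eta(R-z)}$ and $\phi_r(z)e^{-\eta(R-z)}\le\phi_r(R)$. On the left, use $\int_{z+R}^\infty e^{-H_z}=e^{-H_z(z+R)}/\gamma_0$ and (A5) with $t=-R$. Integrating over $z\in J$ gives
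$$\int_{J^c}|\mathcal Km|\le Cr\,e^{-\eta^2r^2/2}\|m\|. \tag{A6}$$

*Step 5: solving $\mathcal Km=w$ on $J$.* By (A4), the map $m\mapsto m-\xi*m$ is invertible on $J$. Apply it to both sides. Convolutions with measures on $[0,\infty)$ compose correctly after restriction to $J$, and
$$(\delta_0-\xi)*\Gamma=\delta_0-\xi^{*(k_0+1)}+(\delta_0-\xi)*\xi^{*k_0}*\zeta.$$
The equation therefore becomes $m+\mathcal Rm=w-\xi*w$, where
$$\|\mathcal R\|\le[\xi]^{k_0}(1+2[\zeta])+\frac{4ce^{-B}}{\eta'-\eta}+o(1).$$
Choose $k_0$ and $B$ so that this is at most $(1-[\xi])/4$ for large $r$. By (A4),
$$\{1-[\xi]-o(1)\}\,w\le w-\xi*w\le w.$$
The Neumann series now gives a solution with $(1-[\xi])w/2\le m\le2w$.

On $[0,r]$ we have $m/p_0\ge1/(Cr)$, whereas $|\Theta_m|u=o(1/r)$. Hence $k_m\ge0$. By (A6) and Step 3,
$$\alpha\pi=\int\mathcal Km=\int_J\psi-\int q+O(re^{-\eta^2r^2/2})=\pi+O(r^6e^{-\eta^2r^2/2}).$$

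When an anchor exists, let $T'$ be $U$ plus noise with density $k_m/\alpha$. Apart from mass at most $P(\mathcal G^c)$, the law of $T'$ has density $q+\mathcal Km/\alpha$. We have $q+\mathcal Km=\psi$ on $J$. The bound on $\alpha-1$, (A6) and the Gaussian tail of $\psi$ give the accuracy required in Step 1. ∎

### A.6. Proofs of Theorem 3.2 and Corollary 3.1

Fix $\eta<\kappa$, and choose $\delta$ with $\eta<\kappa(a_\delta,c_\delta)$. Apply Proposition 3.1, and set $T:=\hat t+T'/n$.

If $r\ge\ell^8$, take $T'$ from Proposition 3.2. If $r<\ell^8$, take it from Proposition 3.3 with rates $a_\delta$ and $c_\delta$. In the second case, ignoring $e_L$ and $e_R$ costs at most $\int(|e_L|+|e_R|)\le C\ell\varepsilon_n$ in total variation. Since $r<\ell^8$, this is at most $(\ln n)^Cn^{-\beta}r^{-(\beta+3)/2}$. The power of $\ln n$ does not depend on $\eta$. Letting $\eta\uparrow\kappa$ slowly proves the first assertion.

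To remove the randomisation, first make the estimator symmetric in the observations by permuting them at random. The rank vector is uniform on $n!$ values and independent of the order statistics. When it takes its $j$th value, output the $(j-1/2)/n!$ quantile of the conditional law of $T$ given the order statistics. This changes the cdf by at most $1/n!$.

The formula for $-\ln\mathcal E_n(s)$ follows by combining the upper bound with Theorem 3.1. Corollary 3.1 follows by substituting the stated scales into the two theorems and noting that $\mathcal E_n(s)$ is nonincreasing in $s$. ∎

## References

Chernoff, H., and Rubin, H. (1956), 'The Estimation of the Location of a Discontinuity in Density', *Proceedings of the Third Berkeley Symposium*, 1, 19–37.

Chu, C.K., and Cheng, P.E. (1996), 'Estimation of Jump Points and Jump Values of a Density Function', *Statistica Sinica*, 6, 79–95.

Couallier, V. (1999), 'Estimation non paramétrique d'une discontinuité dans une densité', *Comptes Rendus de l'Académie des Sciences, Série I*, 329, 633–636.

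Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R.I. (2016), 'Sub-Gaussian Mean Estimators', *Annals of Statistics*, 44, 2695–2725.

Funke, B., and Hirukawa, M. (2025), 'Nonparametric Estimation of Splicing Points in Skewed Cost Distributions: A Kernel-Based Approach', *Journal of Nonparametric Statistics* (the source paper).

Ibragimov, I.A., and Has'minskii, R.Z. (1981), *Statistical Estimation: Asymptotic Theory*, Springer.

Janssen, A., and Ostrovski, V. (2013), 'The Convolution Theorem of Hájek and Le Cam – Revisited', arXiv:1309.4984.

Keane, M.S., and O'Brien, G.L. (1994), 'A Bernoulli Factory', *ACM Transactions on Modeling and Computer Simulation*, 4, 213–219.

Last, G., and Penrose, M. (2017), *Lectures on the Poisson Process*, Cambridge University Press.

Lou, M., Bresler, G., and Pananjady, A. (2024), 'Computationally Efficient Reductions Between Some Statistical Models', arXiv:2402.07717.

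Mukherjee, D., Banerjee, M., Mukherjee, D., and Ritov, Y. (2021), 'Asymptotic Normality of a Change Plane Estimator in Fixed Dimension with Near-Optimal Rate', arXiv:2001.06955.

Nacu, Ş., and Peres, Y. (2005), 'Fast Simulation of New Coins from Old', *Annals of Applied Probability*, 15, 93–115.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), 'Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals', *IMS Collections*, 2, 335–421.

Seo, M.H., and Linton, O. (2007), 'A Smoothed Least Squares Estimator for Threshold Regression Models', *Journal of Econometrics*, 141, 704–735.

von Neumann, J. (1956), 'Probabilistic Logics and the Synthesis of Reliable Organisms from Unreliable Components', in *Automata Studies*, Princeton University Press, 43–98.
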